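# How Many Degrees of Freedom Does Delayed Connectivity Feedback Provide under Exchangeable Spatial Correlation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The effect of spatial correlation on interference packet networks with delayed feedback has been studied for two users. This paper determines it for large networks. We consider $K$ pairs at high SNR. Links are on or off according to an exchangeable pattern drawn independently in each slot, and transmitters learn past patterns but never the fast-fading gains. For correlation caused by shared shadowing, under two regularity conditions, the sum degrees of freedom (DoF) divided by $\ln K$ converges to an explicit, possibly infinite, constant. The constant is the same when all patterns are known in advance, and correlation coefficients do not determine it. Over all exchangeable laws with a given link probability, which may depend on $K$, the largest sum DoF is $\Theta(K^{1/2})$ with delayed knowledge and $\Theta(K^{2/3})$ with instantaneous knowledge. The converses hold for arbitrary nonlinear codes.

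## I. Introduction

A mobile receiver can easily report which transmitters it heard. Reporting accurate channel gains is much harder, and either report is out of date when it arrives. It is therefore important to know what a network can do with one stale bit per link.

Delayed channel state information at the transmitters (CSIT) is known to help in broadcast channels [5], [6] and in the two-user erasure interference channel [4]. Vahid and Calderbank [1] showed that its value depends on spatial correlation. With two users, correlation can make the feedback useless, or make it as good as instantaneous knowledge. In [2] they added correlation at the receivers. They also treated, for linear codes, the packet network of [3], in which transmitters learn the past connectivity but not the gains.

Less is known for $K$ users. When the gains themselves are fed back, the schemes of [7] achieve bounded sum DoF and that of [8] achieves order $\sqrt K$. Topological interference management [9]–[11] does without the gains, but assumes that the current connectivity is known. To our knowledge, it was not known whether the sum DoF can grow with $K$ under delayed connectivity feedback alone.

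We find the growth rate in the packet network. With independent links, each on with probability $p$, the sum DoF is
$$(1+o(1))\,\frac{\ln K}{\ln\frac1{1-p}},$$
against at most $1$ without feedback. For the regular shadowing models of Section II, $p$ is replaced by the smallest nonzero conditional link probability. In all these models, knowing every pattern in advance does not improve the coefficient of $\ln K$. We then optimize over all exchangeable laws. Correlation can raise the value of delayed feedback to order $\sqrt K$ and no further, whereas instantaneous knowledge can reach order $K^{2/3}$.

The outer-bounds rest on an entropy inequality which says that each receiver must resolve the leading digits of all the inputs that it hears, to a depth that varies from slot to slot. For the $\sqrt K$ bound we also extend the leakage inequality of [1], [4] to receivers that choose, after the fact, which slots to use.

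The transmission strategy schedules users in hindsight. Too many packets are sent at once. When the pattern becomes known, the transmitters identify the packets that should have been sent, and later supply the others to a few receivers that cancel them. The cost of this repair can be made negligible.

## II. Problem Formulation

We use the $K$-user version of the packet network of [2], [3], with noise and with no restriction to linear codes. Receiver ${\sf Rx}_j$ observes
$$Y_j[t]=\sum_{i=1}^K G_{ij}[t]\,h_{ij}[t]\,X_i[t]+Z_j[t].$$
The *pattern* $G[t]\in\{0,1\}^{K\times K}$ is i.i.d. across time, with rows indexed by transmitters. We say that $j$ *hears* $i$ if $G_{ij}[t]=1$. The real gains $h=(h_{ij}[t])$ are i.i.d. across links and time, with bounded density and finite variance. The noise is i.i.d. standard Gaussian.

Transmitter ${\sf Tx}_i$ has a uniform message $W_i$ of $nR_i$ bits for ${\sf Rx}_i$ and obeys $\sum_{t\le n}X_i[t]^2\le nP$. Messages, patterns, gains and noise are mutually independent. Receivers know $G^n$ and $h$. The input $X_i[t]$ is a function of $W_i$ and of

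- $G^{t-1}$ with *delayed* CSIT;
- $G^t$ with *instantaneous* CSIT;
- $G^n$ with *noncausal* CSIT.

Rates are achievable if the error probabilities vanish as $n\to\infty$. The sum DoF is the upper limit, as $P\to\infty$, of the sum capacity divided by $\frac12\log P$, where $\log$ has base two. We denote it by $d_K^{\rm del}\le d_K^{\rm inst}\le d_K^{\rm nc}$ in the three cases. Limits in $K$ are taken last.

The law of the pattern is *exchangeable* if it is invariant under permutations of the transmitters and, separately, of the receivers. We assume this throughout, and write $p=\Pr(G_{ij}=1)\in(0,1)$ and $q=1-p$. Without CSIT the receivers are statistically equivalent, so each can decode every message and the sum DoF is at most $1$.

In a *shadowing model*, each slot has independent hidden variables: $\xi$ for the network, i.i.d. $U_i$ for the transmitters, and i.i.d. $V_j$ for the receivers. They take values in Euclidean spaces. Given these variables, the links are independent and
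$$\Pr(G_{ij}=1\mid \xi,U,V)=w(\xi,U_i,V_j).$$
Neither $w$ nor the hidden laws depend on $K$. By the Aldous–Hoover theorem [13], every exchangeable law on an infinite network has this form with measurable $w$. We call the model *regular* if

1. $w$ is continuous on the support of the hidden variables;
2. for each $\xi$, the set $\{(u,v):w(\xi,u,v)>0\}$ is a product set.

The first condition is automatic for finitely many hidden states. The second says that a link is impossible only when one of its ends is in outage.

Let $w_*(\xi)$ be the essential infimum of $w(\xi,U_1,V_1)$ on the event that it is positive, with $w_*(\xi)=1$ if that event is null. Define
$$\Lambda(\xi)=\ln\frac1{1-w_*(\xi)},\qquad \kappa=\mathbb E\left[\frac1{\Lambda(\xi)}\right]\in[0,\infty].$$

## III. Statement of the Main Results

**Theorem 1.** *For the network of Section II and every regular shadowing model,*
$$\lim_{K\to\infty}\frac{d_K^{\rm del}}{\ln K}=\lim_{K\to\infty}\frac{d_K^{\rm nc}}{\ln K}=\kappa .$$

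**Theorem 2.** *For the network of Section II, every $K\ge2$ and every exchangeable law,*
$$d_K^{\rm del}\le 2\sqrt{7K}+O(\ln^2K),\qquad d_K^{\rm nc}\le 6K^{2/3},$$
*with an absolute implied constant. Conversely, for each $p\in(0,1)$ there is $c_p>0$ such that, for every large $K$, some exchangeable law with link probability $p$ has*
$$d_K^{\rm del}\ge c_pK^{1/2}\quad\text{and}\quad d_K^{\rm inst}\ge c_pK^{2/3}.$$

For independent links, Theorem 1 gives $\kappa=1/\ln(1/q)$. Suppose next that there is no network-wide variable, and that $w$ is positive and not almost surely constant. Then $w_*<p$. Hence every such correlation, at either end of the links, strictly increases $\kappa$.

The correlation in [1] is among the links leaving one transmitter. It corresponds to $w=U_i\in[0,1]$, with correlation coefficient $\rho=\operatorname{Var}(U_1)/(pq)$. This model is always regular, and correlation increases $\kappa$ if and only if $\Pr(0<U_1<p)>0$. For $0<\rho<1$, compare the following two laws, both with mean $p$.

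| Values of $U_i$ | $\kappa$ | Limit as $\rho\to1$ |
|---|---|---|
| $0$ and $p+\rho q$ | $1/\ln\frac1{q(1-\rho)}$ | $0$ |
| $p(1-\rho)$ and $1$ | $1/\ln\frac1{1-p(1-\rho)}$ | $\infty$ |

On any two pairs, both induce exactly the pattern law of [1] with parameters $(p,\rho)$. Their two-user regions are therefore identical. Yet in a large network the first is worse than independent links and the second is better, by arbitrarily large factors.

Theorem 2 shows that some restriction on the law is needed for delay to be harmless: there are laws for which it costs a factor of order $K^{1/6}$.

Our transmission strategies also work over $\mathbb F_2$, in the $K$-user version of the channel in [1]. The converses use the unknown gains and do not apply to that channel.

## IV. Converse Proof of Theorem 1

Fix a reliable code with noncausal CSIT and sufficiently large $n$. Let $M$ be the least positive multiple of $K$ with $2^M\ge\sqrt P$. We write $a\lesssim b$ for $a\le b+O(n\log M)$, where the constant depends only on $K$ and the law of the gains. Such terms do not affect the DoF.

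The integers $\lfloor X_i[t]/2^M\rfloor$ have total second moment $O(n)$, hence total entropy $O(n)$. As in [12], we may therefore reduce all inputs modulo $2^M$, at a cost of $O(n)$ in mutual information. From now on $X_i[t]\in[0,2^M)$ and $Y_j$ is the corresponding output. Fano's inequality gives
$$nR_j\lesssim I(W_j;Y_j^n\mid G^n,h).\tag{1}$$

A *position* is a pair $e=(t,k)$ with $t\le n$ and $1\le k\le M$. Let $B_i(e)$ be the $k$th most significant of the $M$ binary digits of $\lfloor X_i[t]\rfloor$, and let $B_i(T)=(B_i(e))_{e\in T}$. Put $N_{ij}=\{(t,k):G_{ij}[t]=1\}$. A *prefix set* has the form $\{(t,k):k\le\tau_t\}$, and $\tau_t$ is its *length* at time $t$. There are $(M+1)^n$ prefix sets.

The first lemma is in the spirit of aligned image sets [12].

**Lemma 1.** *There are random prefix sets $S_1,\dots,S_K$, determined by the messages and $G^n$, with the following property. Let $\Omega=(G^n,S_1,\dots,S_K)$ and $\eta_{ij}(T)=H(B_i(T\cap N_{ij})\mid\Omega)$. Then for every $j$,*
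$$nR_j\lesssim\eta_{jj}(S_j),\tag{2}$$
*and, uniformly over prefix sets $T\subseteq S_j$ that are determined by $\Omega$,*
$$\sum_i\big[\eta_{ij}(S_j)-\eta_{ij}(T)\big]\lesssim\mathbb E|S_j\setminus T|.\tag{3}$$

*Proof.* Fix $j$ and condition on $G^n$. Let $\mathbf x=(G_{ij}[t]X_i[t])_{i\ne j,\,t\le n}$, and let $\mathbf x'$ be an independent copy. Let $\mathbf y$ consist of $h$ and of $Y_j^n$ with the contribution of ${\sf Tx}_j$ removed, and let $f(\mathbf y|\mathbf x)$ be its conditional density.

Bound $H(\mathbf x|\mathbf y)$ using the trial posterior proportional to $\Pr(\mathbf x)\sqrt{f(\mathbf y|\mathbf x)}$, and then apply Jensen's inequality in $\mathbf y$. This gives the bound of [14],
$$I(\mathbf x;\mathbf y)\ge-\mathbb E_{\mathbf x}\log\mathbb E_{\mathbf x'}\beta(\mathbf x,\mathbf x'),\qquad \beta(\mathbf x,\mathbf x')=\int\sqrt{f(\mathbf y|\mathbf x)f(\mathbf y|\mathbf x')}\,d\mathbf y.\tag{4}$$
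Write $\Delta_t=\mathbf x_t-\mathbf x'_t$, and let $h_t$ be the vector of corresponding gains. Integrating first over the gain that multiplies the largest coordinate of $\Delta_t$, we get
$$\beta=\prod_t\mathbb E\,e^{-\langle h_t,\Delta_t\rangle^2/8}\le\prod_t\min\{1,c/\|\Delta_t\|_\infty\},$$
where $c$ depends only on the bound on the density.

Let $\tau_t$ be the largest integer in $[0,M]$ with $\|\Delta_t\|_\infty\le2^{M-\tau_t}$, and let $T$ be the prefix set with these lengths. Then $\beta\le c_1^n2^{|T|-nM}$ for a constant $c_1$. Moreover, the integer arrays $[\mathbf x]_T=(\lfloor \mathbf x_{it}/2^{M-\tau_t}\rfloor)_{i,t}$ and $[\mathbf x']_T$ differ by at most one in each entry.

For a fixed prefix set $T$, let $\mu_T(\mathbf x)$ be the probability over $\mathbf x'$ of this last event. Define $S_j$ to be a maximizer of $2^{|T|}\mu_T(\mathbf x)$. Summing over $T$,
$$\mathbb E_{\mathbf x'}\beta\le c_1^n(M+1)^n\,2^{|S_j|-nM}\mu_{S_j}(\mathbf x).$$
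The number $\mu_T(\mathbf x)$ depends only on the pair $(T,[\mathbf x]_T)$, and its sum over all such pairs is at most $(M+1)^n3^{Kn}$. By Gibbs' inequality, $\mathbb E[-\log\mu_{S_j}(\mathbf x)]\gtrsim H(S_j,[\mathbf x]_{S_j})$. Substituting in (4) and averaging over $G^n$,
$$I(W;Y_j^n\mid W_j,G^n,h)\gtrsim nM-\mathbb E|S_j|+H\big((B_i(S_j\cap N_{ij}))_{i\ne j}\mid\Omega\big),\tag{5}$$
where $W=(W_1,\dots,W_K)$.

The messages remain nearly independent given $\Omega$, since
$$\sum_iH(W_i|\Omega)-H(W|\Omega)\le I(W;\Omega)\le Kn\log(M+1).$$
The left side is the divergence between a joint law and the product of its marginals. Given $\Omega$, the digits of ${\sf Tx}_i$ are functions of $W_i$. By data processing, the last term in (5) is $\gtrsim\sum_{i\ne j}\eta_{ij}(S_j)$.

For a bound in the other direction, let $T$ be as in the statement, with lengths $\tau_t$. Reveal $\Omega$ and all the digits $B_i(T\cap N_{ij})$ to ${\sf Rx}_j$. After subtracting their contribution, the signal at time $t$ has second moment $O(4^{M-\tau_t})$ given $\Omega$. Hence
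$$I(W;Y_j^n\mid G^n,h)\lesssim\sum_i\eta_{ij}(T)+nM-\mathbb E|T|.$$
Subtract (5) and use (1) to obtain
$$nR_j+\sum_{i\ne j}\eta_{ij}(S_j)\lesssim\sum_i\eta_{ij}(T)+\mathbb E|S_j\setminus T|.$$
Taking $T=S_j$ gives (2). Since $\eta_{jj}(S_j)\le H(W_j)=nR_j$, we also get (3). ∎

We next divide the credit for each digit among the receivers that resolve it. Fix $s\in(0,\frac12]$, a pattern $G$ and a set $J$ of receivers. Let $\delta_i$ be the number of members of $J$ that hear $i$.

For transmitter $i$, give receiver $i$ the label $s$, and give all other receivers independent uniform labels in $[0,1]$. Let $a_{ij}(J)$ be the probability that $j$ has the smallest label among the members of $J$ that hear $i$, and that this label is at most $s$. It is zero if $j$ is not such a member. Then
$$\sum_ja_{ij}\le1,\qquad a_{ij}\le s\ \ (j\ne i),\qquad a_{ii}=G_{ii}(1-s)^{\delta_i-1}\ \ (i\in J),\qquad \delta_ia_{ij}\le\frac1s.\tag{6}$$
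The last bound follows from $a_{ij}\le1/\max\{1,\delta_i-1\}$ when $j\ne i$, and from $\delta(1-s)^{\delta-1}\le\sum_{k\ge0}(1-s)^k$ when $j=i$. Define
$$\Phi_s(G)=\max_J\sum_{j\in J}\max_ia_{ij}(J).$$

**Lemma 2.** *For every $s\in(0,\frac12]$, we have $d_K^{\rm nc}\le\mathbb E\,\Phi_s(G)$.*

*Proof.* Condition on $\Omega=\omega$ and write $H_\omega$ for entropy. Put $F_{ij}=S_j\cap N_{ij}$ and $J_e=\{j:e\in S_j\}$. For $e=(t,k)\in S_j$, let $c_j(e)=\max_ia_{ij}(J_e)$, computed with the pattern $G[t]$. As $k$ grows, $J_e$ shrinks, so $c_j(e)$ cannot decrease. Thus $T_j^x=\{e\in S_j:c_j(e)\le x\}$ is a prefix set.

Fix $i$ and draw its labels. If $j$ has label at most $s$, let $E_{ij}$ be the set of positions of $F_{ij}$ that lie in no $F_{il}$ with $l$ of smaller label. Otherwise let $E_{ij}$ be empty. Then $\Pr(e\in E_{ij})=a_{ij}(J_e)\le c_j(e)$. The chain rule in label order, stopped at receiver $i$, gives
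$$H_\omega(B_i(F_{ii}))\le\sum_j\big[H_\omega(B_i(F_{ij}))-H_\omega(B_i(F_{ij}\setminus E_{ij}))\big].\tag{7}$$

We bound each bracket as in the proof of Shearer's inequality. List $S_j$ in nondecreasing order of $c_j$. For $e\in F_{ij}$, let $\gamma(e)$ be the entropy of $B_i(e)$ given the digits at the earlier positions of $F_{ij}$. Then $H_\omega(B_i(F))\ge\sum_{e\in F}\gamma(e)$ for all $F\subseteq F_{ij}$, with equality for initial segments. The $j$th bracket in (7) is thus at most $\sum_{e\in E_{ij}}\gamma(e)$. Its mean over the labels is at most
$$\sum_{e\in F_{ij}}c_j(e)\gamma(e)=\int_0^1\big[H_\omega(B_i(F_{ij}))-H_\omega(B_i(T_j^x\cap N_{ij}))\big]\,dx.$$
Sum over $i$ and $j$, average over $\omega$, and apply (2) and (3):
$$n\sum_iR_i\lesssim\sum_j\int_0^1\mathbb E|S_j\setminus T_j^x|\,dx=\mathbb E\sum_e\sum_{j\in J_e}c_j(e)\le nM\,\mathbb E\,\Phi_s(G).$$
Divide by $nM$ and let $P\to\infty$. ∎

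To evaluate this bound, let $\epsilon\le\frac12$ be the reciprocal of an integer and set $s=\epsilon^2$.

**Lemma 3.** *Let $r$ be a positive integer and $r'=r/\epsilon$. If $\Phi_s(G)\ge(1+\epsilon)r$, then the nonzero rows and columns of $G$ contain either an $r\times r'$ submatrix with at most $r'/s$ ones, or a principal $r\times r$ submatrix with at most $r/s^2$ ones.*

*Proof.* Take a maximizing $J$ and delete the receivers that hear nobody.

Suppose $|J|\ge r'$. Assign each $j\in J$ to an $i$ that maximizes $a_{ij}$, and let $y_i$ be the sum of $a_{ij}$ over the receivers assigned to $i$. We have $\sum_iy_i\ge r$, and (6) gives $y_i\le1$ and $\sum_iy_i\delta_i\le|J|/s$. Among the transmitters with $y_i>0$, the $r$ with smallest $\delta_i$ therefore satisfy $\sum\delta_i\le|J|/s$. The $r'$ members of $J$ that hear the fewest of them give the first submatrix.

Suppose $|J|<r'$. By (6) and $(1-s)^{1/s^2}\le s$, receiver $j$ contributes at most $s$ unless $G_{jj}=1$ and $\delta_j\le1/s^2$. Since $sr'=\epsilon r$, there are at least $r$ exceptional receivers. Any $r$ of them give the second submatrix. ∎

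We may assume $\kappa<\infty$. Condition on the hidden variables and take a finite $\lambda$ with $0<\lambda\le\Lambda(\xi)$. By the product-set condition, we can discard the nodes in outage, whose rows and columns are zero. The remaining links are independent, and each is off with probability at most $e^{-\lambda}$. So $N$ given links contain at most $k\le N$ ones with probability at most $\binom Nke^{-\lambda(N-k)}$.

For $r\ge1/s^2$, a union bound shows that the two submatrices of Lemma 3 occur with probabilities at most $\psi^{r'}$ and $\psi^r$, where
$$\psi=K^{1+\epsilon}(er)^{1/s^2}e^{-\lambda(r-1/s^2)}.$$
If $\psi\le K^{-\epsilon/2}$, each probability is at most $1/K$. Since $\Phi_s\le K$, we then have
$$\mathbb E[\Phi_s\mid\xi]\le(1+\epsilon)r+2.\tag{8}$$
For large $K$ this applies with $r=\lceil(1+2\epsilon)\ln K/\lambda\rceil$. Hence
$$\limsup_{K\to\infty}\frac{\mathbb E[\Phi_s\mid\xi]}{\ln K}\le\frac{(1+\epsilon)(1+2\epsilon)}{\Lambda(\xi)}.$$

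To average over $\xi$ we need a uniform bound. Take $\lambda=\min\{\Lambda(\xi),1\}$ and $r=\lceil c_\epsilon\ln K/\lambda\rceil$, with $c_\epsilon$ large and depending only on $\epsilon$. For every $K\ge2$, either $r>K$ or $\psi\le K^{-\epsilon/2}$, and (8) holds in both cases. Thus $\mathbb E[\Phi_s|\xi]/\ln K$ is dominated by a constant multiple of the integrable function $1+1/\Lambda(\xi)$. Lemma 2, the reverse Fatou lemma and $\epsilon\to0$ give $\limsup d_K^{\rm nc}/\ln K\le\kappa$.

## V. Achievability Proof of Theorem 1

A *packet* is a real symbol, uniform on $[-\sqrt P,\sqrt P]$ and independent of the others. In each slot, a transmitter sends one of its packets or is silent. A receiver *knows* a packet if some linear combination of its observations equals that packet plus noise, with a variance that is finite given $(G^n,h)$ and does not depend on $P$. A receiver that knows all but one of the packets it hears in a slot also knows the last one.

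Suppose a protocol of fixed length delivers, on average, $d$ packets per slot to their own receivers. Each delivered packet carries $\frac12\log P-O(1)$ bits given $(G^n,h)$. Coding over independent runs and applying Fatou's lemma shows that $d$ DoF are achievable. Our protocols use shared random choices, which can be fixed afterwards by averaging.

A *request of order $b$* asks that a packet of some ${\sf Tx}_i$, known to a set $\Gamma$ of $b$ receivers, be made known to a receiver $j\notin\Gamma$. Its *type* is $(i,\Gamma,j)$. Requests are served by an over-the-air form of the familiar clique transmission [5], [16].

**Lemma 4.** *Fix $K$ and $b<K$. Suppose $N$ requests of order $b$ are spread evenly, up to $o(N)$, over all types, or over all types with $j=i$. With delayed CSIT they can be served in $N/(p(b+1))+o(N)$ slots, with probability tending to one as $N\to\infty$.*

*Proof.* Cycle through all sets $Q$ of $b+1$ receivers and all injections $j\mapsto i_j$ from $Q$ to the transmitters. In the second case use only $i_j=j$. For each $j\in Q$, transmitter $i_j$ sends the packet of an unserved request of type $(i_j,Q\setminus\{j\},j)$, if there is one. Receiver $j$ knows the other packets, so its request is served if $G_{i_jj}=1$. The feedback reveals whether this happened. Every type gets the same share of attempts, and the law of large numbers completes the proof. ∎

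Set
$$D=\lceil(\ln K)^{4/3}\rceil,\qquad L=\lceil\sqrt{\ln K}\rceil,\qquad b_l=D^{3l}\quad(1\le l\le L),$$
so that $b_L=K^{o(1)}$. Call a set $I$ of transmitters *separable* in a slot if, for each $i\in I$, at least $b_L$ receivers hear $i$ and no other member of $I$. These receivers may hear transmitters outside $I$. Let $\nu$ be the expected size of a largest separable subset of $D$ given transmitters.

**Lemma 5.** $\liminf_{K\to\infty}\nu/\ln K\ge\kappa$.

*Proof.* Condition on $\xi$ with $w_*(\xi)<1$, and choose $w'\in(w_*(\xi),1)$ and $\epsilon\in(0,1)$. By continuity there are sets $\mathcal U,\mathcal V$ of positive probability, and $w_0>0$, such that $w_0\le w\le w'$ on $\mathcal U\times\mathcal V$. Let
$$r=\left\lfloor\frac{(1-\epsilon)\ln K}{\ln(1/(1-w'))}\right\rfloor.$$
Since $D/r\to\infty$, with probability tending to one at least $r$ of the $D$ transmitters have $U_i\in\mathcal U$. Condition on the $U_i$ and fix $r$ such transmitters.

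Each receiver independently hears a specified one of them, and none of the other $r-1$, with probability at least
$$\Pr(V_1\in\mathcal V)\,w_0(1-w')^r=\Omega(K^{\epsilon-1}).$$
As $b_L=K^{o(1)}$, the Chernoff bound and a union bound show that these $r$ transmitters are separable with probability tending to one. Let $\epsilon\to0$ and $w'\to w_*(\xi)$, and apply Fatou's lemma in $\xi$. ∎

We may assume $\kappa>0$. Fix a large $K$, give each transmitter $m$ packets, and let $m\to\infty$. All packets are initially *pending*. Each stage below is allotted its mean length plus a margin $o(m)$, chosen so that it finishes with probability tending to one. A transmitter that runs out of packets sends zeros as dummy packets. If a stage does not finish, the run is abandoned.

**Phase 1:** This phase has $L$ rounds. In round $l$, the slots cycle through all sets of $D$ transmitters, and every pending packet is sent once. After learning the pattern of a slot, the transmitters do the following.

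- (A) They choose a largest separable subset $I$ of the $D$ active transmitters, uniformly at random.
- (B) For each $i\in I$ they choose, uniformly, $b_l$ of the receivers that hear $i$ and no other member of $I$. These are the *witnesses* of the packet of $i$. That packet is *released at level $l$* and is no longer pending.
- (C) Every other packet in the slot stays pending, and adds all witnesses of this slot to its list of *targets*. This adds at most $Db_l$ targets.

By exchangeability, each transmission releases its packet with probability $\nu/D$, independently of the past. Up to $o(m)$, the length of the phase is
$$\frac{Km}D\sum_{l=1}^L(1-\nu/D)^{l-1}\le\frac{Km}\nu.$$

Distinct packets of one transmitter occupy distinct slots. Hence, apart from abandoned runs, their histories (level, witnesses and targets) are i.i.d. The law of a history is the same for all transmitters and is invariant under permutations of the receivers.

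**Phase 2:** A fraction $(1-\nu/D)^L+o(1)$ of the packets is still pending. Each is repeated, with all other transmitters silent, until every receiver has heard it. The mean number of repetitions is at most
$$\sum_{x\ge0}\min\{1,Kq^x\}\le(2+\ln K)/p.$$

**Phase 3:** A packet of level $l$ with witness set $\Gamma$ issues a request of order $b_l$ for its own receiver, and one for each target, omitting receivers in $\Gamma$. The number of these requests is at most
$$1+D\sum_{1\le k<l}b_k\le2D^{3l-2}.$$
By the symmetry of the histories, at each level the requests for targets are spread evenly over all types. Those for own receivers are spread evenly over the types with $j=i$. We serve each level and each of the two kinds separately, using the schedule of Lemma 4. Whatever its level, a packet costs at most $2/(pD^2)$ slots.

**Decoding:** Receivers work from the highest level down. The packets of Phase 2 are known to everyone, and we regard them as having level $L+1$. Suppose that every packet of level above $l$ is known to all its targets.

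Consider a witness of a level-$l$ packet, and the slot in which that packet was released. The witness is a target of every packet that stayed pending in that slot. Those packets have higher levels, so it can cancel them. Among the released packets it hears only the one that it witnesses, and so it knows that packet. Thus every level-$l$ packet is known to all its witnesses. This is what the level-$l$ slots of Phase 3 require, so each such packet becomes known to its targets and to its own receiver. By induction, all packets are delivered.

Adding the lengths of the three phases gives
$$\frac1{d_K^{\rm del}}\le\frac1\nu+\Big(1-\frac\nu D\Big)^L\frac{2+\ln K}p+\frac2{pD^2}.$$
By Lemma 5, $\nu L/D=\Omega((\ln K)^{1/6})$. The last two terms are therefore $o(1/D)$, and hence $o(1/\nu)$ because $\nu\le D$. Thus $d_K^{\rm del}\ge(1-o(1))\nu$. Together with Lemma 5 and Section IV, this proves Theorem 1.

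## VI. Converse Proof of Theorem 2

### A. Noncausal CSIT

Let $\alpha_b$ be the largest order of a principal submatrix of $G$ with ones on its diagonal and at most $b$ ones in each row. Since $(1-s)^{\delta-1}=\sum_{b\ge\delta}s(1-s)^{b-1}$, (6) gives
$$\Phi_s(G)\le sK+\sum_{b\ge1}s(1-s)^{b-1}\alpha_b.$$

Condition on $G$ up to the order of its rows, which is uniformly random. A submatrix of order $r$ as above is specified by $r$ rows, $r$ columns, and one of at most $b^r$ matchings between them. The matching lands on the diagonal with probability $(K-r)!/K!$. Hence
$$\Pr(\alpha_b\ge r)\le\binom Kr^2b^r\frac{(K-r)!}{K!}\le\Big(\frac{e^2Kb}{r^2}\Big)^r.$$
This is at most $2^{-r}$ for $r\ge4\sqrt{Kb}$, so $\mathbb E\alpha_b\le5\sqrt{Kb}$. By Lemma 2 and Jensen's inequality,
$$d_K^{\rm nc}\le sK+5\sqrt{K/s}.$$
For $K\ge8$, take $s=K^{-1/3}$ to get $6K^{2/3}$. For smaller $K$, the bound $d_K^{\rm nc}\le K$ suffices.

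### B. Delayed CSIT

The idea is to monitor a small set $A$ of receivers. A transmitter cannot predict the pattern, so the digits that it delivers to its own receiver leak to $A$ at a comparable rate, provided that some member of $A$ resolves those positions and is as well connected. The difficulty is that the sets $S_j$ depend on the messages and on future patterns. We therefore summarize them by a short list, and prove a leakage inequality for all lists at once.

Use the notation of Lemma 1 and fix $A$. Let $\deg_j[t]=\sum_iG_{ij}[t]$, and let $\tau_j[t]$ be the length of $S_j$ at time $t$, rounded down to a multiple of $M/K$. Form a list $\Sigma_t$ as follows. For each interval $[2^c,2^{c+1})$, $c=0,1,\dots$, that contains the degree of some member of $A$, pick such a member $j$ with largest $\tau_j[t]$ and record the pair $(j,\tau_j[t])$.

A list has at most $1+\log K$ pairs, each with at most $K(K+1)$ values. So $\Sigma=(\Sigma_t)_{t\le n}$, which is determined by $\Omega$, lies in a fixed family of $e^{O(n\ln^2K)}$ sequences.

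For any deterministic sequence $\sigma$ in this family, define the prefix sets
$$\begin{aligned}
F_i^\sigma&=\{(t,k):\text{some }(j,\tau)\in\sigma_t\text{ has }\tau\ge k\text{ and }G_{ij}[t]=1\},\\
O_i^\sigma&=\{(t,k)\in N_{ii}:\text{some }(j,\tau)\in\sigma_t\text{ has }\tau\ge k\text{ and }\deg_i[t]\le2\deg_j[t]\}.
\end{aligned}$$

Consider the conditional law of the $M$ digits of $X_i[t]$, given $G^{t-1}$ and the digits of ${\sf Tx}_i$ in $F_i^\sigma$ before time $t$. Mix it with the uniform law, with equal weights. Let $\zeta_{it}^\sigma(k)$ be minus the logarithm of the probability, under this mixture, of the first $k$ digits actually sent. These numbers are determined by $(W_i,G^{t-1})$, and
$$0=\zeta_{it}^\sigma(0)\le\zeta_{it}^\sigma(1)\le\dots\le\zeta_{it}^\sigma(M)\le M+1.$$
For a prefix set $T$ with lengths $\tau_t$, put $\zeta_i^\sigma(T)=\sum_t\zeta_{it}^\sigma(\tau_t)$. We drop the superscript when these objects are evaluated at $\sigma=\Sigma$.

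For fixed $(G^n,\sigma)$, the function $2^{-\zeta_i^\sigma(F_i^\sigma\cup O_i^\sigma)}$ is a probability distribution on the digits in $F_i^\sigma\cup O_i^\sigma$. Gibbs' inequality gives
$$H(B_i(F_i\cup O_i)\mid\Omega)\le\mathbb E\,\zeta_i(F_i)+\mathbb E\,\zeta_i(O_i).\tag{9}$$

Because CSIT is delayed, the conditional laws above do not change if $G^{t-1}$ is replaced by $G^n$. Without the mixing, their product along $F_i^\sigma$ is therefore the probability of the observed digits $B_i(F_i^\sigma)$ given $G^n$. At $\sigma=\Sigma$, this is at least the joint probability, given $G^n$, of those digits and the observed sets $S_1,\dots,S_K$. Mixing costs at most one bit per slot. Hence
$$\mathbb E\,\zeta_i(F_i)\le n+H(S_1,\dots,S_K,B_i(F_i)\mid G^n)\lesssim H(B_i(F_i)\mid\Omega).\tag{10}$$

**Lemma 6.** *With delayed CSIT,*
$$\sum_i\mathbb E\,\zeta_i(O_i)\le6\sum_i\mathbb E\,\zeta_i(F_i)+O(nM\ln^2K),$$
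*where the implied constant is absolute.*

*Proof.* We use the following result [15, Proposition 1.1]. If $a_{ij}\in[0,1]$, $\pi$ is a uniform permutation and $X=\sum_ia_{i\pi(i)}$, then for $y>0$,
$$\Pr(|X-\mathbb EX|\ge y)\le2\exp\Big(-\frac{y^2}{4\mathbb EX+2y}\Big).\tag{11}$$

Fix $\sigma$. Let $o_t$ and $f_t$ be the contributions of time $t$ to $\sum_i\zeta_i^\sigma(O_i^\sigma)$ and $\sum_i\zeta_i^\sigma(F_i^\sigma)$, divided by $M+1$. Condition on $W$, on $G^{t-1}$, and on $G[t]$ up to the order of its rows. The degrees and the functions $\zeta_{it}^\sigma$ are now fixed, and the order of the rows is uniform. Both $o_t$ and $f_t$ have the form required in (11).

For each $k$, let $g$ be the largest $\deg_j[t]$ among the pairs $(j,\tau)\in\sigma_t$ with $\tau\ge k$, or zero if there are none. Then $(t,k)\in F_i^\sigma$ with probability at least $g/K$, and $(t,k)\in O_i^\sigma$ with probability at most $2g/K$. The increments of $\zeta_{it}^\sigma$ are nonnegative, so $\mathbb Eo_t\le2\mu$, where $\mu=\mathbb Ef_t$.

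By (11), for $x>0$ each of the events $\{f_t\le\mu/2-x\}$ and $\{o_t\ge3\mu+x\}$ has probability at most $2e^{-x/10}$. Thus $\Pr(o_t-6f_t\ge7x)\le4e^{-x/10}$, and integration gives $\mathbb E\,e^{(o_t-6f_t)/140}\le5$.

The terms at earlier times are determined by $(W,G^{t-1})$. Iterating, for every fixed $\sigma$,
$$\mathbb E\exp\Big(\frac1{140}\sum_t(o_t-6f_t)\Big)\le5^n.$$
Summing over $\sigma$ and using Jensen's inequality yields $\mathbb E\max_\sigma\sum_t(o_t-6f_t)=O(n\ln^2K)$. Evaluate at $\sigma=\Sigma$ and multiply by $M+1$. ∎

Since $F_i\subseteq\bigcup_{j\in A}(S_j\cap N_{ij})$, inequality (3) with $T=\emptyset$ gives $\sum_iH(B_i(F_i)|\Omega)\lesssim|A|nM$. Each digit outside $O_i$ has entropy at most one. Combining (2), (9), (10) and Lemma 6,
$$n\sum_iR_i\lesssim7|A|nM+O(nM\ln^2K)+\sum_i\mathbb E\,|(S_i\cap N_{ii})\setminus O_i|.\tag{12}$$

Now put each receiver in $A$ independently with probability $s$, and average (12). The sets $S_j$ do not depend on $A$. The positions lost by rounding contribute at most $nM$ to the last sum.

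For the other positions, fix $(t,k)$ and rank the receivers with $\tau_j[t]\ge k$ by decreasing degree. Let $i$ be one of them, with $G_{ii}[t]=1$. Suppose $A$ contains a receiver ranked no later than $i$. The pair recorded for that receiver's degree interval then has length at least $k$ and degree at least $\deg_i[t]/2$, so $(t,k)\in O_i$. The expected contribution of $(t,k)$ is therefore at most $\sum_{r\ge1}(1-s)^r\le1/s$. We conclude that
$$d_K^{\rm del}\le7sK+1/s+O(\ln^2K).$$
Taking $s=(7K)^{-1/2}$ completes the proof.

## VII. Achievability Proof of Theorem 2

In a *$C$-cell pattern*, each of the $2K$ nodes independently chooses one of $C$ cells uniformly, and a link is on exactly when its ends share a cell. Let
$$C_1=\lceil K^{1/2}\rceil,\qquad C_2=\lceil K^{2/3}\rceil,\qquad C_3=\lceil K^{1/3}\rceil.$$
In each slot, draw a $C_a$-cell pattern with probability $q/6$ for each $a=1,2,3$. Otherwise turn all links on or all links off, with probabilities chosen so that $\Pr(G_{ij}=1)=p$. This is possible for large $K$, and the law is exchangeable. Implied constants below may depend on $p$, and the phases are timed as in Section V.

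**Delayed CSIT:** Let $b=\lfloor\sqrt K/2\rfloor$. In the first phase, cycle through all sets of $C_1$ transmitters, each sending a fresh packet. Keep a packet if at least $b$ receivers hear it and no other packet, and choose $b$ of them uniformly as its witnesses. Drop all other packets.

In a $C_1$-cell slot, a packet is alone in its cell with probability at least $1/e$, and that cell has at least $b$ receivers with probability tending to one. So $\Omega(\sqrt K)$ packets are kept per slot. In the second phase, Lemma 4 delivers the kept packets at $p(b+1)$ per slot. Hence $d_K^{\rm del}=\Omega(\sqrt K)$.

**Instantaneous CSIT:** Let $b=\lfloor K^{1/3}/2\rfloor$. The transmitters see the connected components of the current pattern, and each component is complete bipartite.

In the first phase, consider each component that has a transmitter and at least $b$ receivers. One uniformly chosen transmitter sends a fresh packet, and $b$ uniformly chosen receivers of the component become its witnesses. In a $C_2$-cell slot, each cell qualifies with probability tending to one. This produces $\Omega(K^{2/3})$ packets per slot, spread evenly over transmitters and witness sets. A packet witnessed by its own receiver is already delivered.

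In the second phase, consider each component that contains both ends of at least $b+1$ transmitter-receiver pairs. Choose a set $Q$ of $b+1$ such pairs uniformly. Each $i\in Q$ sends an undelivered packet with witness set $Q\setminus\{i\}$, and all unchosen transmitters are silent. Each receiver in $Q$ cancels $b$ packets and obtains its own.

In a $C_3$-cell slot, the number of pairs in a cell is binomial with mean $K/C_3^2\sim K^{1/3}$, so each cell qualifies with probability tending to one. This delivers $\Omega(C_3b)=\Omega(K^{2/3})$ packets per slot, evenly over the types. Hence $d_K^{\rm inst}=\Omega(K^{2/3})$, which completes the proof of Theorem 2.

## VIII. Conclusion and Future Directions

Under regular shadowing, delayed and noncausal knowledge of the connectivity give the same coefficient of $\ln K$ in the sum DoF. That coefficient is set by the smallest nonzero conditional link probabilities. Over all exchangeable laws the two kinds of knowledge separate, with best growth rates $K^{1/2}$ and $K^{2/3}$.

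Our strategies use the whole past pattern and very long blocks. It remains open what is achievable when each transmitter learns only its outgoing links, which is all that the two-user strategy of [1] uses. The growth rate for a given shadowing model with $\kappa=\infty$ is also open.

## References

[1] A. Vahid and R. Calderbank, "When does spatial correlation add value to delayed channel state information?" in *Proc. IEEE ISIT*, 2016. arXiv:1606.07036.

[2] A. Vahid and R. Calderbank, "Throughput region of spatially correlated interference packet networks," *IEEE Trans. Inf. Theory*, 2019. arXiv:1710.04588.

[3] A. Vahid, M. A. Maddah-Ali, and A. S. Avestimehr, "Communication through collisions: Opportunistic utilization of past receptions," in *Proc. IEEE INFOCOM*, 2014. arXiv:1312.0116.

[4] A. Vahid, M. A. Maddah-Ali, and A. S. Avestimehr, "Capacity results for binary fading interference channels with delayed CSIT," *IEEE Trans. Inf. Theory*, 2014. arXiv:1301.5309.

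[5] L. Georgiadis and L. Tassiulas, "Broadcast erasure channel with feedback: Capacity and algorithms," in *Proc. NetCod*, 2009.

[6] M. A. Maddah-Ali and D. Tse, "Completely stale transmitter channel state information is still very useful," *IEEE Trans. Inf. Theory*, 2012.

[7] M. J. Abdoli, A. Ghasemi, and A. K. Khandani, "On the degrees of freedom of K-user SISO interference and X channels with delayed CSIT," *IEEE Trans. Inf. Theory*, 2013. arXiv:1109.4314.

[8] D. Castanheira, A. Silva, and A. Gameiro, "Retrospective interference alignment: Degrees of freedom scaling with distributed transmitters," *IEEE Trans. Inf. Theory*, 2017.

[9] S. A. Jafar, "Topological interference management through index coding," *IEEE Trans. Inf. Theory*, 2014. arXiv:1301.3106.

[10] N. Naderializadeh and A. S. Avestimehr, "Interference networks with no CSIT: Impact of topology," *IEEE Trans. Inf. Theory*, 2015. arXiv:1302.0296.

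[11] H. Sun, C. Geng, and S. A. Jafar, "Topological interference management with alternating connectivity," in *Proc. IEEE ISIT*, 2013. arXiv:1302.4020.

[12] A. Gholami Davoodi and S. A. Jafar, "Aligned image sets under channel uncertainty: Settling conjectures on the collapse of degrees of freedom under finite precision CSIT," *IEEE Trans. Inf. Theory*, 2016.

[13] D. J. Aldous, "Representations for partially exchangeable arrays of random variables," *J. Multivariate Anal.*, 1981.

[14] D. Haussler and M. Opper, "Mutual information, metric entropy and cumulative relative entropy risk," *Ann. Statist.*, 1997.

[15] S. Chatterjee, "Stein's method for concentration inequalities," *Probab. Theory Related Fields*, 2007.

[16] Y. Birk and T. Kol, "Informed-source coding-on-demand (ISCOD) over broadcast channels," in *Proc. IEEE INFOCOM*, 1998.
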